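# Efficient Dictionary Learning with Short Codes: A Sharp Threshold at $m^2$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary learning is the task of describing signals by sparse combinations of a common set of atoms. We study it with no incoherence or generative assumption. If the signals are close to $k$-sparse combinations of $m$ atoms, with bounded coefficients, then about $k$ numbers describe each signal. Known polynomial-time methods either spend about $k^2$ numbers per signal or need a sample whose size is a large power of the dimension. We determine the sample size at which $k^2$ can be beaten, when $m$ is a large power of $k$. For every $c>2$, we give an efficient learner that uses $m^c$ samples and has code length about $k^{c/(c-1)}$. For every $c<2$, the bipartite planted clique conjecture implies that no efficient learner, whatever the form of its encoder and decoder, has code length $k^{2-\delta}$. We also answer a question of Bhaskara and Tai on the threshold correlation problem. We improve one of their two approximation parameters and show that, under the same conjecture, the exponent of the other is optimal.

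## 1 Introduction

Representing a signal by a few atoms of a dictionary is a basic step in image compression, in models of the visual cortex, and in the analysis of neural networks by sparse autoencoders. The dictionary is learned from examples and is then used to encode new signals. All signals share the atoms, so the dictionary is paid for once, while a code is paid for with every signal. We would therefore like the code to be short.

Suppose that the signals lie in $\mathbb R^d$ and are close to combinations of $k$ out of $m$ unknown atoms, with coefficients of bounded norm. With unlimited computation, $\tilde O(md)$ examples are enough to learn a code of $\tilde O(k)$ bits, by a covering argument (see Vainsencher et al., 2011). However, finding the best dictionary is NP-hard (Tillmann, 2015).

Two ways around this hardness make no assumption on how the data were generated. Bhaskara and Tai (2019) greedily build a somewhat larger dictionary and use $O(k^2)$ of its atoms for each signal. They pose the improvement of the underlying approximation algorithm as an open problem. Hazan and Ma (2016) replace the dictionary by a convex relaxation and obtain code length $\tilde O(km^{1/t})$ from $d^{O(t)}$ examples. These results leave open whether the loss from $k$ to $k^2$ is ever necessary, and how much data it takes to avoid it.

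We show that the answer changes at $m^2$ examples. Beyond that point an efficient learner beats $k^2$ by a polynomial factor. Below it, assuming the bipartite planted clique conjecture, no efficient learner does. The table gives the bounds for constant accuracy, constant coefficient norm and constant $t$.

| | Resources | Code length |
|---|---|---|
| Bhaskara and Tai | $O(mk^2)$ atoms | $\tilde O(k^2)$ |
| Hazan and Ma | $d^{O(t)}$ examples | $\tilde O(km^{1/t})$ |
| Theorem 1 | $O(mk)$ examples and atoms | $\tilde O(k^2)$ |
| Theorem 2 | $O(mk^t\log d)$ examples | $\tilde O(km^{1/t})$ |
| Theorems 3 and 4 (conditional) | $m^{2-\delta}$ examples, or $m^{2-\delta}$ atoms | $k^{2-\delta}$ is impossible |

The length $km^{1/t}$ falls below $k^2$ exactly when the sample size $mk^t$ exceeds $m^2$. Thus the algorithm takes over where the lower bound stops.

### 1.1 Formal problem statement

Let $\mathcal D$ be an unknown distribution on the Euclidean unit ball of $\mathbb R^d$, $d\ge2$. Given integers $m,k$ and a bound $\Lambda\ge1$, the admissible coefficient vectors are
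$$\mathcal Y=\{y\in\mathbb R^m:\ \|y\|_0\le k,\ \|y\|^2\le\Lambda\}.$$
Each of them satisfies $\|y\|_1\le\sqrt{k\Lambda}$. Our benchmark is
$$\mathrm{opt}(\mathcal D)=\min_A\ \mathbb E_{x\sim\mathcal D}\ \min_{y\in\mathcal Y}\|x-Ay\|^2,\tag{1}$$
where $A$ ranges over $d\times m$ matrices with unit columns $a_1,\dots,a_m$. This is the benchmark of Bhaskara and Tai (2019), stated for a distribution.

A *code of length $R$* consists of an encoder from the unit ball to $\{0,1\}^R$ and a decoder from $\{0,1\}^R$ to $\mathbb R^d$. Its loss is $\mathbb E\|x-\mathrm{dec}(\mathrm{enc}(x))\|^2$. A *learner* receives $n$ independent examples from $\mathcal D$ and returns a code. It is *efficient* if the learner, the encoder and the decoder all run in polynomial time. The size of the decoder is not otherwise restricted. This is the model of Hazan and Ma (2016), with squared loss. We aim at expected loss at most $\mathrm{opt}(\mathcal D)+\epsilon$, where $\epsilon\in(0,1]$.

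As is customary, we allow arithmetic on real numbers and sampling of Gaussians. We also treat convex programs as solved exactly when they can be solved to any accuracy in polynomial time. The notation $\tilde O$ hides logarithmic factors.

Our lower bounds use one assumption, which is part of Conjecture 2.3 of Brennan and Bresler (2020).

**Bipartite planted clique conjecture (BPC).** *Let $d$ and $N$ be polynomially related, and let $\kappa=o(\sqrt d)$ and $K=o(\sqrt N)$. Consider a $d\times N$ matrix of independent fair bits, and such a matrix in which a uniformly random $\kappa\times K$ submatrix has been set to ones. No randomized polynomial-time test distinguishes the two with error probability tending to zero.*

### 1.2 Related Work

Most provable algorithms for dictionary learning recover a true dictionary under a random model for the coefficients. The algorithms of Spielman et al. (2012) and Arora et al. (2014) work up to sparsity about $\sqrt d$. Higher sparsity is handled by Barak et al. (2015) and Novikov and White (2023), with larger samples. Our hard distribution is a random model of this kind, with Gaussian noise and sparsity slightly above $\sqrt d$. Our algorithms need no such model.

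The closest work is that of Bhaskara and Tai (2019). For a finite set of signals they attain error $\mathrm{opt}+\epsilon$ with $O(mk^2\Lambda^3/\epsilon^5)$ atoms and sparsity $O(k^2\Lambda^2/\epsilon^4)$. Each atom comes from a $(\tau/4,\tau^2/32)$-approximation to the threshold correlation problem, which we define in Section 4. They give evidence against constant approximation factors and ask whether at least one of the two parameters can be improved. We save a factor $k\Lambda/\epsilon^2$ in the number of atoms, and we prove a conditional lower bound that matches the exponent of $k$ in the sparsity.

Hazan and Ma (2016) introduced the idea of encoding by random measurements and decoding with a sum-of-squares relaxation, and we use it too. They work with entrywise bounded atoms and the $\ell_1$ loss, and their error is $O(\mathrm{opt})+\epsilon$. Their relaxation describes a whole batch of signals, which has to have size $d^{O(t)}$. We instead learn a single moment matrix online. The sample size then depends only logarithmically on $d$, and the coefficient of $\mathrm{opt}$ is one.

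Several other ingredients of our algorithms are known. The analysis of the first follows the pattern for fully corrective greedy selection in Shalev-Shwartz et al. (2010), which was extended to features shared by many outputs in Shalev-Shwartz et al. (2011). There, optimality after refitting bounds the excess loss by correlations with the comparator, and this yields a quadratic recursion. The second algorithm uses the Golden–Thompson argument for matrix exponentiated gradient (Tsuda et al., 2005). It also uses the convexity of pseudo-moment polynomials, which is central in Diakonikolas et al. (2025).

Gaps between $k$ and $k^2$ were derived from planted clique by Berthet and Rigollet (2013) for sparse PCA. Daniely et al. (2013) proved trade-offs between sample size and time for improper learning, using the fact that a learner cannot predict noise. We turn bits into Gaussians by the rejection kernels of Ma and Wu (2015) and Brennan et al. (2018). Embedding a small instance in a larger random one, and averaging over the rest, has been used for hardness amplification (Hirahara and Shimizu, 2023; Nagda and Raghavendra, 2025). Our reduction uses such averaging to isolate the response of an arbitrary code to one atom among $m$, although that atom carries at most a $1/m$ fraction of the energy.

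## 2 The ResidualCode Algorithm

Both of our algorithms learn from the part of each example that they fail to reconstruct. Write $x=Ay+e$, where $A$ and $y$ attain (1). Since $2\langle r,e\rangle-\|r\|^2\le\|e\|^2$, every vector $r$ satisfies
$$2\langle r,x\rangle-\|r\|^2\ \le\ \|e\|^2+2\langle r,Ay\rangle.\tag{2}$$
We will choose the residual $r$ so that the left-hand side is at least $\|r\|^2$. Any excess error then forces the residual to correlate with the unknown atoms. Residuals of signals that share an atom also correlate with one another, so one residual helps to encode other signals.

ResidualCode makes the residual of every training example a new atom. Set $\theta=\epsilon^2/(16k\Lambda)$. For a dictionary $\hat A$ with columns $\hat a_1,\hat a_2,\dots$ and a set $I$ of selected atoms, refitting means solving
$$\min_{\hat y:\ \mathrm{supp}(\hat y)\subseteq I}\ \|x-\hat A\hat y\|^2+\theta\|\hat y\|_1 .\tag{3}$$

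**Algorithm 1: ResidualCode**

*Encoding $x$ with atoms $\hat a_1,\dots,\hat a_s$:*

1. Start with $I=\emptyset$, $\hat y=0$ and $r=x$.
2. For $l=1,\dots,s$: if $|\langle r,\hat a_l\rangle|\ge\theta$, add $l$ to $I$, let $\hat y$ solve (3), and set $r=x-\hat A\hat y$.
3. Return $\hat y$. Denote the final residual by $r_s(x)$.

*Training:* for $s=1,\dots,n$, set $\hat a_s=r_{s-1}(x_s)$.

*Decoding:* return $\hat A\hat y$.

Encoding one signal takes $n$ inner products and, as we will show, at most $4/\theta^2$ refits.

## 3 Non-Linear Decoding Rules

To obtain shorter codes, we replace the list of atoms by a relaxation of their moments. Fix an integer $t\ge1$ and let $q=2t$. Let $\mathcal M$ be the set of positive semidefinite matrices $M$ of trace one, with rows and columns indexed by $[d]^t$, such that $M_{I,J}$ depends only on the multiset of the $q$ indices in $(I,J)$. Define
$$P_M(\zeta)=(\zeta^{\otimes t})^{\top}M\,\zeta^{\otimes t},\qquad \mathrm{Ent}(M)=-\mathrm{tr}(M\ln M).$$
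The optimal dictionary gives the matrix $M^\star=\frac1m\sum_j a_j^{\otimes t}(a_j^{\otimes t})^\top\in\mathcal M$, for which $P_{M^\star}(\zeta)=\frac1m\sum_j\langle a_j,\zeta\rangle^q$. Every $P_M$ is convex (Lemma 4).

Set
$$H=m\,(4k\Lambda/\epsilon^2)^t,\qquad \eta=2\epsilon H,\qquad \rho^2=t\,(2H)^{1/t},\qquad D=\lceil C_0\rho^2/\epsilon^2\rceil,$$
where $C_0$ is a large absolute constant. The residual of $x$ with respect to $M$ is
$$r_M(x)=\operatorname*{argmax}_r\ \big[\,2\langle r,x\rangle-\|r\|^2-\eta P_M(r)\,\big].\tag{4}$$
We will see that $x-r_M(x)$ always lies in the symmetric convex set
$$\mathcal C_M=\{u:\ \|u\|\le1,\ \ 2\langle u,\zeta\rangle\le1+\eta P_M(\zeta)+\|\zeta\|^2/d\ \text{ for all }\zeta\}.$$
This set has Gaussian width $O(\rho)$ in every dimension, so $D$ random measurements approximately determine its members.

**Algorithm 2: MomentCode**

*Training:*

1. For $s=1,\dots,n$, set
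$$M_s=\operatorname*{argmax}_{M\in\mathcal M}\Big[\mathrm{Ent}(M)+\sum_{l<s}P_M(r_l)\Big],\qquad r_s=r_{M_s}(x_s).$$
2. Let $M$ be a uniformly random one of $M_1,\dots,M_n$. Draw $\Pi\in\mathbb R^{D\times d}$ with independent $N(0,1/D)$ entries.

*Encoding:* compute $\Pi(x-r_M(x))$. Clip each coordinate to $[-2,2]$ and round it to the nearest multiple of $\epsilon/\sqrt D$. Call the result $b$.

*Decoding:* return a minimizer of $\|\Pi u-b\|$ over $u\in\mathcal C_M$.

Each step is a convex program. The set $\mathcal C_M$ contains the ball of radius $1/\sqrt d$, and separating a point from it amounts to maximizing a strongly concave polynomial. The runtime is therefore polynomial in $n$, $d^t$ and $D$.

## 4 Analysis

We now state our guarantees, which are proved in the appendix. The first shows that a sample of size linear in $m$ suffices for quadratic code length.

**Theorem 1.** *Run ResidualCode on $n=\lceil512\,mk\Lambda^2/\epsilon^3\rceil$ examples. Then every signal is encoded with at most $1024\,k^2\Lambda^2/\epsilon^4$ of the $n$ atoms, and*
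$$\mathbb E\|x-\hat A\hat y\|^2\le\mathrm{opt}(\mathcal D)+\epsilon .$$
*Rounding $\hat y$ gives a code of length $\tilde O(k^2\Lambda^2/\epsilon^4)$ and expected loss at most $\mathrm{opt}(\mathcal D)+2\epsilon$.*

The second trades examples for code length.

**Theorem 2.** *Run MomentCode on $n\ge m\,(4k\Lambda/\epsilon^2)^t\,t\ln d$ examples. Then its code has length $\tilde O(t\,k\Lambda\,m^{1/t}/\epsilon^4)$ and expected loss at most $\mathrm{opt}(\mathcal D)+11\epsilon$.*

Next comes the lower bound. It concerns unit vectors, for which always decoding to zero has loss $1$. With fewer than about $m^2$ examples, an efficient learner with a short code cannot improve on this by any constant, even when the benchmark is close to zero.

**Theorem 3.** *Assume BPC. Fix $\gamma\in(0,1)$, $\lambda>0$, $\epsilon>0$ and an integer $h\ge14$. Let $k\to\infty$, and set*
$$d=\lfloor k^{2-\gamma}\rfloor,\qquad m=k^h,\qquad \Lambda=1.$$
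*There is a random distribution $\mathcal D$ on the unit sphere with $\mathbb E\,\mathrm{opt}(\mathcal D)\le\frac1{1+\lambda}+o(1)$ such that no efficient learner with at most $m^2/d^7$ examples and code length $o(d)$ has expected loss at most $1-\epsilon$ for all large $k$.*

Together, the three theorems locate the threshold.

**Corollary 1.** *Fix $c>1$, $\delta\in(0,1)$, $\epsilon\in(0,1/2]$ and $\Lambda=1$. Let $h$ be a sufficiently large fixed integer, $m=k^h$ and $d\le\mathrm{poly}(k)$. Consider efficient learners that use at most $m^c$ examples and have expected loss at most $\mathrm{opt}(\mathcal D)+\epsilon$ for every $\mathcal D$ and all large $k$.*

*(a) There is such a learner with code length at most $k^{\min\{2,\ c/(c-1)\}+\delta}$.*

*(b) If $c<2$ and BPC holds, there is none with code length at most $k^{2-\delta}$.*

The argument for Theorem 3 also applies to factorizing a given matrix. We place no condition on the norms or on the conditioning of the output.

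**Theorem 4.** *Assume BPC, and fix $\delta\in(0,1)$ and $C\ge0$. Consider inputs consisting of $m$, $k$ and a matrix $X\in\mathbb R^{d\times n}$ with unit columns, whose empirical distribution has $\mathrm{opt}\le0.01$ for $\Lambda=1$. No polynomial-time algorithm returns, on every such input and with probability at least $2/3$, matrices $\hat A,\hat Y$ such that $\hat A$ has at most $m^{2-\delta}(kd)^C$ columns, each column of $\hat Y$ has at most $k^{2-\delta}$ non-zero entries, and $\|X-\hat A\hat Y\|_F^2\le0.99\,n$.*

Finally, we turn to the threshold correlation problem. Its input consists of vectors $v_i$ in the unit ball, weights $\pi_i\ge0$ and a level $\tau\in(0,1)$. The value of a unit vector $u$ at level $\tau$ is
$$\sum_i\pi_i\langle u,v_i\rangle^2\,\mathbf 1[\langle u,v_i\rangle^2\ge\tau].$$
An $(\alpha,\beta)$-approximation returns a unit vector whose value at level $\alpha\tau$ is at least $\beta$ times the best value at level $\tau$.

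**Corollary 2.** *Threshold correlation has a polynomial-time $(\tau/4,\tau/4)$-approximation. Under BPC, it has no polynomial-time $(\tau^{1-\delta},\tau^C)$-approximation for any constants $\delta\in(0,1)$ and $C\ge0$.*

Two questions remain open. We do not know whether the exponent $c/(c-1)$ is optimal for $c>2$. Also, the decoder of MomentCode is not linear, and we do not know whether an actual dictionary with more than $m^2$ atoms can efficiently achieve sparsity $k^{2-\delta}$.

## 5 Short Codes: A Hard Example

This section describes the distribution behind Theorems 3 and 4. With the parameters of Theorem 3, set
$$p=\frac k{2m},\qquad \mu^2=\frac{2\lambda d}k,\qquad\text{so that}\quad\mu^2mp=\lambda d.$$
Draw the columns of $A$ independently and uniformly from the unit sphere. Given $A$, generate
$$x=z+\mu As,\tag{5}$$
where $z\sim N(0,I_d)$ and the entries of $s$ are independent. Each entry equals $1$ or $-1$ with probability $p/2$ each, and is zero otherwise. Let $\mathcal D$ be the law of $\bar x=x/\|x\|$ given $A$.

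**Lemma 1.** *With probability $1-o(1)$ over $A$ and $x$, we have $\min_{y\in\mathcal Y}\|\bar x-Ay\|^2\le\frac1{1+\lambda}+o(1)$. Furthermore, every random vector $f$ in the unit ball satisfies*
$$\mathbb E\langle f,x\rangle\ \ge\ \tfrac12\sqrt{(1+\lambda)d}\,\big(1-\mathbb E\|\bar x-f\|^2\big)-o(\sqrt d),\tag{6}$$
*where the error term does not depend on $f$.*

A shared atom contributes about $1/k$ to the inner product of two normalized signals. Unrelated signals already have inner products of order $1/\sqrt d$, which is much larger. Pairwise correlations therefore do not reveal which signals share an atom. To rule out other methods we need an argument that treats the code as a black box.

The idea is that a code of length $o(d)$ is too short to record the noise $z$. If it still reconstructs a constant part of $x$, then it responds to a direction that recurs in other signals, and does not respond to a direction that occurs only once. We generate $m-1$ atoms ourselves and let a planted clique instance supply the last one. Averaging over everything that we generated leaves the response to that atom, which tells us whether a clique was planted.

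## References

- S. Arora, R. Ge and A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. COLT, 2014.
- B. Barak, J. Kelner and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC, 2015.
- A. Barbour and P. Hall. On the rate of Poisson convergence. Math. Proc. Cambridge Philos. Soc., 1984.
- Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.
- A. Bhaskara and W. M. Tai. Approximate guarantees for dictionary learning. COLT, 2019. arXiv:1905.12091.
- M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020. arXiv:2005.08099.
- M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.
- A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NIPS, 2013.
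- P. Diaconis and D. Freedman. Finite exchangeable sequences. Annals of Probability, 1980.
- I. Diakonikolas, S. Hopkins, A. Pensia and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. STOC, 2025.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- E. Hazan and T. Ma. A non-generative framework and convex relaxations for unsupervised learning. NIPS, 2016. arXiv:1610.01132.
- S. Hirahara and N. Shimizu. Hardness self-amplification: simplified, optimized, and unified. STOC, 2023.
- Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. Annals of Statistics, 2015.
- A. Nagda and P. Raghavendra. On optimal distinguishers for planted clique. 2025.
- A. Novikov and S. White. Dictionary learning for the almost-linear sparsity regime. ALT, 2023.
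- S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM Journal on Optimization, 2010.
- S. Shalev-Shwartz, Y. Wexler and A. Shashua. ShareBoost: efficient multiclass learning with feature sharing. NIPS, 2011.
- D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. COLT, 2012.
- A. Tillmann. On the computational intractability of exact and approximate dictionary learning. IEEE Signal Processing Letters, 2015.
- K. Tsuda, G. Rätsch and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. JMLR, 2005.
- D. Vainsencher, S. Mannor and A. Bruckstein. The sample complexity of dictionary learning. JMLR, 2011.
- R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

## A Proofs

In Sections A.1 and A.2, the matrix $A$ and the coefficients $y=y(x)$ attain (1), and $e=x-Ay$.

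### A.1 Proof of Theorem 1

Let $\phi_s(x)$ be the value of (3) after the encoder has scanned $s$ atoms. We begin with the consequences of refitting.

**Lemma 2.** *Let $r=r_s(x)$ and $G=\langle r,\hat a_{s+1}\rangle$. Then*

*(a) $\|r\|^2\le\phi_s(x)\le1$;*

*(b) $\phi_s(x)=2\langle r,x\rangle-\|r\|^2$;*

*(c) $\phi_{s+1}(x)\le\phi_s(x)-\frac14G^2\,\mathbf 1[|G|\ge\theta]$.*

**Proof.** Part (a) holds because $\hat y=0$ is feasible. In particular, all atoms have norm at most one.

Rescaling the optimal $\hat y$ cannot improve (3). Differentiating in the scale gives $2\langle r,\hat A\hat y\rangle=\theta\|\hat y\|_1$. Substituting $\hat A\hat y=x-r$ gives (b).

For (c), nothing changes if $|G|<\theta$. Otherwise, keep the old coefficients and give the new atom the coefficient $G/2$. The objective changes by at most $-G^2+G^2/4+\theta|G|/2\le-G^2/4$, and refitting can only lower it. ∎

The next lemma converts correlation with the unknown atoms into correlation between residuals.

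**Lemma 3.** *Fix the atoms $\hat a_1,\dots,\hat a_s$. For independent $x,x'\sim\mathcal D$, let $G=\langle r_s(x),r_s(x')\rangle$ and $\Gamma=\mathbb E\,G^2\mathbf 1[|G|\ge\theta]$. Then*
$$\mathbb E\langle r_s(x),Ay(x)\rangle\le\sqrt{\theta k\Lambda}+\sqrt{m\Lambda\Gamma/\theta}.$$

**Proof.** Let $g_j=\mathbb E[y_j\,r_s(x)]$ and $y'=y(x')$. The left-hand side equals $\sum_j\langle a_j,g_j\rangle$, which is at most $\sum_j\|g_j\|$. Since $|G|\le\theta+\theta^{-1}G^2\mathbf 1[|G|\ge\theta]$,
$$\|g_j\|^2=\mathbb E[y_jy_j'G]\le\theta\,(\mathbb E|y_j|)^2+\theta^{-1}\,\mathbb E\big[|y_jy'_j|\,G^2\mathbf 1[|G|\ge\theta]\big].$$
Take square roots and sum over $j$. The first terms contribute at most $\sqrt\theta\,\mathbb E\|y\|_1\le\sqrt{\theta k\Lambda}$. By Cauchy–Schwarz and $\sum_j|y_jy_j'|\le\Lambda$, the second terms contribute at most $\sqrt{m\Lambda\Gamma/\theta}$. ∎

**Proof of Theorem 1.** Condition on the first $s$ examples and let $\Delta_s=\mathbb E_x\phi_s(x)-\mathrm{opt}(\mathcal D)$. Lemma 2(b), inequality (2) and Lemma 3 give
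$$\Delta_s\le\epsilon/2+2\sqrt{m\Lambda\Gamma/\theta}.$$
The next atom is the residual of a fresh example. By Lemma 2(c), the expected value of $\Delta_s-\Delta_{s+1}$ is therefore at least
$$\frac\Gamma4\ \ge\ \frac{\theta\,(\Delta_s-\epsilon/2)_+^2}{16m\Lambda}.$$
Put $\delta_s=\mathbb E\Delta_s-\epsilon/2$. By Jensen's inequality, $\delta_{s+1}\le\delta_s-\theta(\delta_s)_+^2/(16m\Lambda)$. If $\delta_n>0$, then all earlier terms are positive and $1/\delta_{s+1}\ge1/\delta_s+\theta/(16m\Lambda)$. In either case,
$$\delta_n\le16m\Lambda/(\theta n)\le\epsilon/2.$$
With Lemma 2(a), this proves the bound on the error.

Each selected atom lowers $\phi$ by at least $\theta^2/4$, so at most $4/\theta^2$ atoms are selected. Also, $\|\hat y\|_1\le1/\theta$. Rounding each coefficient to a multiple of $\epsilon\theta^2/12$ moves the reconstruction by at most $\epsilon/3$, and so adds at most $\epsilon$ to the loss. An index and a rounded coefficient take $O(\log(n/(\epsilon\theta)))$ bits. ∎

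### A.2 Proof of Theorem 2

We first record two properties that $P_M$ shares with true moments.

**Lemma 4.** *For $M\in\mathcal M$, the polynomial $P_M$ is non-negative and convex. For $g\sim N(0,I_d)$, we have $\mathbb E P_M(g)=(q-1)!!\le t^t$.*

**Proof.** Non-negativity follows from $M\succeq0$. By the symmetry of the entries of $M$, the second derivative of $P_M$ at $\zeta$ in direction $v$ is $q(q-1)\,u^\top Mu\ge0$, where $u=\zeta^{\otimes(t-1)}\otimes v$.

By Isserlis' formula, $\mathbb EP_M(g)$ is a sum over the $(q-1)!!$ pairings of the $q$ indices. By symmetry, each pairing contributes $\mathrm{tr}\,M=1$. Finally, $1\cdot3\cdots(2t-1)\le t^t$ by the AM–GM inequality. ∎

The following regret bound is the only place where the dimension enters the sample size.

**Lemma 5.** *If $\|r_s\|\le1$ for all $s$, then $\sum_sP_{M^\star}(r_s)\le2\sum_sP_{M_s}(r_s)+t\ln d$.*

**Proof.** Let $G_s=r_s^{\otimes t}(r_s^{\otimes t})^\top$, so that $0\preceq G_s\preceq I$ and $P_M(r_s)=\langle M,G_s\rangle$. All matrices here are supported on the space of symmetric tensors, and we restrict them to it. Define
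$$V(S)=\max_{M\in\mathcal M}\big[\langle M,S\rangle+\mathrm{Ent}(M)\big].$$
Fix $s$ and let $S=\sum_{l<s}G_l$. The set $\mathcal M$ contains a positive definite matrix, namely the average of $v^{\otimes t}(v^{\otimes t})^\top$ over the sphere. Entropy has infinite slope when moving from a singular matrix toward it, so $M_s$ is positive definite.

First-order optimality of $M_s$ gives, for all $M\in\mathcal M$,
$$\langle M,S-\ln M_s\rangle\le\langle M_s,S-\ln M_s\rangle=V(S).$$
Consequently,
$$\begin{aligned}\langle M,S+G_s\rangle+\mathrm{Ent}(M)&\le V(S)+\langle M,G_s+\ln M_s\rangle+\mathrm{Ent}(M)\\&\le V(S)+\ln\mathrm{tr}\,e^{G_s+\ln M_s}\\&\le V(S)+\ln\mathrm{tr}(M_se^{G_s})\\&\le V(S)+2\langle M_s,G_s\rangle.\end{aligned}$$
The last three steps use the Gibbs variational principle, the Golden–Thompson inequality, and $e^{G_s}\preceq I+2G_s$.

Maximize over $M$ and sum over $s$. The claim follows from $V(0)\le t\ln d$ and $V(\sum_sG_s)\ge\sum_s\langle M^\star,G_s\rangle$. ∎

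Next we examine the residual and the set used by the decoder.

**Lemma 6.** *Let $\|x\|\le1$, $r=r_M(x)$ and $u=x-r$. Then $\|r\|\le1$, $u\in\mathcal C_M$, and*
$$\|r\|^2\le\|e\|^2+\epsilon+\epsilon H\big(P_{M^\star}(r)-2P_M(r)\big).\tag{7}$$
*Moreover, $\mathbb E\sup_{v\in\mathcal C_M}\langle v,g\rangle\le3\rho/2$ for $g\sim N(0,I_d)$.*

**Proof.** Optimality in (4) gives $2u=\eta\nabla P_M(r)$. By Euler's identity, $2\langle u,r\rangle=q\eta P_M(r)\ge0$. Hence $\|u\|^2+\|r\|^2\le\|x\|^2\le1$, and the maximum in (4) equals
$$\Phi=\|r\|^2+(q-1)\eta P_M(r).$$
Since $P_M\ge0$, we also have $\Phi\le\|x\|^2\le1$. By convexity, for every $\zeta$,
$$\eta P_M(\zeta)\ge\eta P_M(r)+2\langle u,\zeta-r\rangle=2\langle u,\zeta\rangle-(q-1)\eta P_M(r)\ge2\langle u,\zeta\rangle-1.$$
Thus $u\in\mathcal C_M$.

By (2), we have $\|r\|^2\le\Phi\le\|e\|^2+2\langle r,Ay\rangle-\eta P_M(r)$. Using $\sigma\le1+\sigma^q$ for $\sigma\ge0$,
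$$2\langle r,Ay\rangle\le2\sqrt{k\Lambda}\,\max_j|\langle a_j,r\rangle|\le\epsilon+\epsilon\Big(\frac{4k\Lambda}{\epsilon^2}\Big)^t\sum_j\langle a_j,r\rangle^q=\epsilon+\epsilon HP_{M^\star}(r).$$
This proves (7).

For the last claim, take $\zeta=g/\rho$ in the definition of $\mathcal C_M$. By Lemma 4,
$$\mathbb E\sup_{v\in\mathcal C_M}\langle v,g\rangle\le\frac\rho2\Big(1+\frac{\eta\,t^t}{\rho^q}+\frac1{\rho^2}\Big)\le\frac{3\rho}2.\qquad∎$$

**Proof of Theorem 2.** Sum (7) over the training rounds and apply Lemma 5. Since $n\ge Ht\ln d$,
$$\frac1n\sum_s\|r_s\|^2\le\frac1n\sum_s\|e(x_s)\|^2+2\epsilon.$$
The example $x_s$ is independent of $M_s$. Hence, for the returned $M$ and a fresh $x$,
$$\mathbb E\|r_M(x)\|^2\le\mathrm{opt}(\mathcal D)+2\epsilon.$$

It remains to bound the decoding error. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that for every bounded set $T$ and an absolute constant $C$,
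$$\mathbb E\sup_{v\in T}\big|\|\Pi v\|-\|v\|\big|\le\frac C{\sqrt D}\,\mathbb E\sup_{v\in T}|\langle v,g\rangle|.$$
Let $\xi$ be the supremum on the left for $T=2\mathcal C_M$. Lemma 6 and the choice of $D$ give $\mathbb E\xi\le\epsilon$.

Let $u=x-r_M(x)$ and let $\tilde u$ be the decoded vector. If $\xi\le1$, then $\|\Pi u\|\le2$ and no coordinate is clipped. Then $\|b-\Pi u\|\le\epsilon/2$, so $\|\Pi(\tilde u-u)\|\le\epsilon$ and $\|\tilde u-u\|\le\epsilon+\xi$. If $\xi>1$, then $\|\tilde u-u\|\le2<2\xi$. Therefore $\mathbb E\|\tilde u-u\|\le3\epsilon$.

Since $\|x-\tilde u\|\le2$ and $\|x-u\|\le1$, we have
$$\|x-\tilde u\|^2\le\|r_M(x)\|^2+3\|\tilde u-u\|.$$
The expected loss is thus at most $\mathrm{opt}(\mathcal D)+11\epsilon$. The code has $O(D\log(D/\epsilon))$ bits, and $D=O(tk\Lambda m^{1/t}/\epsilon^4)$. ∎

### A.3 Proof of Theorem 3

We start with the properties of the distribution (5).

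**Proof of Lemma 1.** Expand
$$\|x\|^2=\|z\|^2+\mu^2\|s\|_0+2\mu\langle z,As\rangle+\mu^2\sum_{j\ne l}s_js_l\langle a_j,a_l\rangle.$$
The four terms have means $d$, $\lambda d$, $0$, $0$ and variances $O(d)$, $O(d^2/k)$, $O(d)$, $O(d)$. So with probability $1-o(1)$ each is within $o(d)$ of its mean. On this event, $y=\mu s/\|x\|$ has $(1+o(1))k/2$ non-zero entries and squared norm $\lambda/(1+\lambda)+o(1)$, so $y\in\mathcal Y$. Its error is $\|z\|^2/\|x\|^2=1/(1+\lambda)+o(1)$.

The same moment bounds give $\mathbb E\big|\|x\|-\sqrt{(1+\lambda)d}\big|=o(\sqrt d)$. Together with $2\langle f,\bar x\rangle\ge1-\|\bar x-f\|^2$, this gives (6). ∎

Now let $m\le n\le2m^2/d^7$. Let $X=Z+\mu AS$ be a $d\times n$ matrix whose columns are drawn from (5) with a common $A$. Consider a randomized polynomial-time map $F$ from $d\times n$ matrices to $d\times n$ matrices with columns in the unit ball. We call $F$ a *filter* if there are a constant $\epsilon_0>0$ and a sequence $\omega=o(1)$ such that, for all large $k$,
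$$\mathbb E\langle F(X),X\rangle\ge\epsilon_0\,n\sqrt d,\tag{8}$$
$$\mathbb E\sum_{i=1}^n|\langle F(Z+T)_i,z_i\rangle|\le\omega\,n\sqrt d\quad\text{for every fixed matrix }T.\tag{9}$$
Thus a filter correlates with its input, but not with the noise in it. We show that a filter refutes BPC, and then that a good learner gives a filter.

Suppose that $F$ is a filter. Replace it by $X\mapsto O^\top F(OXQ)Q^\top$, where $O$ is a uniformly random orthogonal matrix and $Q$ is a uniformly random signed permutation matrix. The laws of $X$ and $Z$ are invariant under these maps, so (8) and (9) still hold. We may therefore assume that $F$ is *equivariant*: for all fixed $X,O,Q$, the matrix $F(OXQ)$ has the law of $OF(X)Q$.

Set
$$b=\lfloor(n-1)/d\rfloor,\qquad p'=p(n-1)/b.$$
Then $pd\le p'\le2pd\le d^2/m$. Given a *probe* $w\in\mathbb R^d$ and a *block* $W\in\mathbb R^{d\times b}$, perform the following experiment.

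1. Extend $[w,W]$ to a $d\times n$ matrix with fresh standard Gaussian columns.
2. Add $\mu\sum_{j=2}^ma_jS_{j,\cdot}$, with fresh atoms and coefficients drawn as in (5).
3. Apply $F$, and let $f_1$ be the first column of the result.

Define
$$g(w,W)=\mathbb E[f_1],\qquad g_0(w)=\mathbb E_{W\text{ Gaussian}}\,g(w,W),\qquad\psi(w,W)=\|g(w,W)-g_0(w)\|.$$
The statistic $\psi\in[0,2]$ measures the influence of the block on the reconstruction of the probe. For a block of pure noise this influence is small.

**Lemma 7.** *For every $w$, a standard Gaussian block $W$ satisfies $\mathbb E\,\psi(w,W)\le1/\sqrt d$.*

**Proof.** Columns $2,\dots,n$ in step 1 are now independent Gaussians. They contain $d$ disjoint blocks $W_1,\dots,W_d$ of $b$ columns each. Let $u_l=\mathbb E[f_1\mid W_l]-g_0(w)$. These vectors are independent and have mean zero. By equivariance, each has the law of $g(w,W)-g_0(w)$. Also, $\mathbb E\langle f_1-g_0(w),u_l\rangle=\mathbb E\|u_l\|^2$. Hence
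$$0\le\mathbb E\Big\|f_1-g_0(w)-\sum_lu_l\Big\|^2=\mathbb E\|f_1-g_0(w)\|^2-d\,\mathbb E\psi^2\le1-d\,\mathbb E\psi^2.\qquad∎$$

The influence is much larger when the probe and the block share an atom. For a unit vector $a$, let $\mathcal P_a$ be the law of $z+\mu\sigma a$. Here $z$ is standard Gaussian, and $\sigma$ equals $1$ or $-1$ with probability $p'/2$ each and is zero otherwise.

**Lemma 8.** *Fix a unit vector $a$. Let $w\sim N(\mu a,I_d)$, and let $W$ have columns drawn from $\mathcal P_a$, all independently. Then $\mathbb E\,\psi(w,W)\ge20/\sqrt d$ for large $k$.*

**Proof.** By equivariance the expectation does not depend on $a$, so we may take $a$ uniform on the sphere. We have
$$\mathbb E\psi\ge\mathbb E\langle g(w,W),a\rangle-\mathbb E\langle g_0(w),a\rangle,\tag{10}$$
and we treat the two terms separately.

*The first term.* Consider $X=Z+\mu AS$ and write $f=F(X)_1$. The columns are exchangeable, so (8) and (9) give
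$$\mathbb E\langle f,x_1-z_1\rangle\ge(\epsilon_0-\omega)\sqrt d.$$
The $m$ atoms are also exchangeable, and changing the sign of the first input column changes the sign of $f$ in law. The left-hand side therefore equals $\mu mp\,\mathbb E[\langle f,a_1\rangle\mid S_{11}=1]$. Since $\mu^2mp=\lambda d$,
$$\mathbb E[\langle f,a_1\rangle\mid S_{11}=1]\ge\frac{\epsilon_0-\omega}\lambda\cdot\frac\mu{\sqrt d}.\tag{11}$$

The input to $F$ in our experiment has the same form, with $a_1=a$ and $S_{11}=1$. Only the law of $(S_{12},\dots,S_{1n})$ differs. By equivariance, the conditional expectation of $\langle f,a_1\rangle$ given this vector depends only on its number of non-zero entries. That number is $\mathrm{Bin}(n-1,p)$ in (11) and $\mathrm{Bin}(b,p')$ in the experiment, and the two have the same mean.

A binomial law with success probability $p$ is within total variation distance $p$ of the Poisson law with the same mean (Barbour and Hall, 1984). So $\mathbb E\langle g(w,W),a\rangle$ differs from the left-hand side of (11) by at most $2(p+p')\le4d^2/m=o(\mu/\sqrt d)$.

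*The second term.* Given $w$, the variable $u=\langle a,w\rangle/\|w\|$ has density proportional to $e^{\mu\|w\|u}(1-u^2)^{(d-3)/2}$ on $[-1,1]$. Integration by parts gives
$$(d-1)\,\mathbb E[u\mid w]=\mu\|w\|\,\mathbb E[1-u^2\mid w].$$
Hence $\mathbb E[a\mid w]$ is a multiple of $w$, with a factor between $0$ and $\mu/(d-1)$. It follows that
$$\mathbb E\langle g_0(w),a\rangle\le\frac\mu{d-1}\,\mathbb E|\langle g_0(w),w\rangle|.$$

The density of $w$ with respect to $N(0,I_d)$ is
$$e^{-\mu^2/2}\,\mathbb E_a\,e^{\mu\langle a,w\rangle}\le\exp\Big(\frac{\mu^2}2\Big(\frac{\|w\|^2}d-1\Big)\Big).$$
This is less than $2$ when $\|w\|^2\le d+d/\mu^2=d+k/(2\lambda)$. Since $k\ge k^{\gamma/2}\sqrt d$ and $\mu^2=o(k)$, Gaussian concentration shows that this event fails with probability $\exp(-k^{\Omega(1)})$. So, for $z\sim N(0,I_d)$,
$$\mathbb E|\langle g_0(w),w\rangle|\le2\,\mathbb E|\langle g_0(z),z\rangle|+o(1).$$
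When both the probe and the block are standard Gaussian, the input to $F$ is $Z+T$, where $T$ is independent of $Z$ and has exchangeable columns. Jensen's inequality and (9) then give $\mathbb E|\langle g_0(z),z\rangle|\le\omega\sqrt d$. We conclude that $\mathbb E\langle g_0(w),a\rangle\le o(\mu/\sqrt d)$.

Substituting both bounds in (10), and using $\mu/\sqrt d=\sqrt{2\lambda/k}$, gives
$$\mathbb E\psi\ge(\epsilon_0/\lambda-o(1))\sqrt{2\lambda/k}.$$
This exceeds $20/\sqrt d$ for large $k$, because $k=o(d)$. ∎

We can now build the test.

**Lemma 9.** *If a filter exists, then BPC is false.*

**Proof.** Take an instance with $d$ rows and
$$N=d^2n,\qquad K=\lceil d^4n/m\rceil,\qquad\kappa=\lceil\mu^2\ln^2d\rceil.$$
Then $K^2/N\le4d^6n/m^2\le8/d$. Also, $\kappa=O(k^{1-\gamma}\ln^2k)=o(\sqrt d)$. So BPC applies to these parameters.

*Independent columns.* Keep only the first $N_0=m+d^2b\le2dn$ columns. Drawing $N_0$ balls from an urn with $N$ balls of two colors, with or without replacement, gives laws within total variation distance $O(N_0/N)$ (Diaconis and Freedman, 1980). So in the planted case we may assume, at a cost of $O(1/d)$, that each kept column is planted independently with probability $K/N\ge p'$. Replace each column independently by fresh fair bits with probability $1-p'N/K$. Each column is now planted with probability $p'$.

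*Gaussian entries.* Let $\nu=\mu/\sqrt\kappa\le1/\ln d$, and let $\varphi$ be the standard normal density. Replace each $1$ by a draw from $N(\nu,1)$. Replace each $0$ by a draw from the density proportional to $(2\varphi(v)-\varphi(v-\nu))_+$, which can be sampled by rejection from $\varphi$.

Without the positive part, a fair bit would be mapped exactly to $N(0,1)$. The function $2\varphi(v)-\varphi(v-\nu)$ is negative only for $v>\ln2/\nu$, so its negative part has mass $\exp(-\Omega(\ln^2d))$. The total variation error over all entries is therefore $o(1)$.

Finally, multiply each column by an independent random sign. Up to total variation distance $o(1)$, the columns are now independent standard Gaussians in the null case. In the planted case, given the planted rows, they are independent draws from $\mathcal P_a$, where $a$ is the normalized indicator of those rows.

*The test.* Use the first $m$ columns as probes and divide the rest into $d^2$ blocks $W_l$. For each probe $w$, estimate $d^{-2}\sum_l\psi(w,W_l)$ to within $1/\sqrt d$. This can be done in polynomial time with exponentially small failure probability, since $g$ and $g_0$ are means of efficiently samplable vectors in the unit ball. Answer "planted" if some estimate exceeds $5/\sqrt d$.

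Let $\Psi(w)=\mathbb E_W\psi(w,W)$, under the hypothesis at hand. By Hoeffding's inequality, the average over the blocks is within $1/\sqrt d$ of $\Psi(w)$, except with probability $2e^{-d/2}$. So with probability $1-o(1)$, every estimate is within $2/\sqrt d$ of the corresponding $\Psi(w)$.

In the null case, Lemma 7 then bounds every estimate by $3/\sqrt d$.

In the planted case, a probe is drawn from $N(\mu a,I_d)$ with probability $p'/2\ge kd/(4m)$. By Lemma 8 and $\Psi\le2$, such a probe has $\Psi(w)\ge10/\sqrt d$ with probability at least $5/\sqrt d$. There are $m$ independent probes, so with probability $1-o(1)$ one of them has this property. Its estimate is at least $8/\sqrt d$.

The test therefore errs with probability $o(1)$. ∎

**Proof of Theorem 3.** The bound on $\mathbb E\,\mathrm{opt}(\mathcal D)$ follows from Lemma 1, since $y=0$ always has error one.

Suppose that an efficient learner has code length $R=o(d)$ and expected loss at most $1-\epsilon$. We may assume that it receives exactly $n/2=\lfloor m^2/d^7\rfloor$ examples. This number is at least $m$, because $h\ge14$.

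Define $F$ as follows. Normalize the columns and train the learner on the first half of them. Output zero in those positions. Encode and decode each remaining column, and project the result onto the unit ball.

The projection does not increase the loss, so (6) implies (8) with $\epsilon_0=\epsilon/5$. To check (9), condition on the training columns and on all random coins. In a test position $i$, the output is one of at most $2^R$ vectors in the unit ball, and this list does not depend on $z_i$. The standard bound on a maximum of Gaussians gives
$$\mathbb E|\langle F(Z+T)_i,z_i\rangle|\le\sqrt{2(R+1)}=o(\sqrt d).$$
So $F$ is a filter, and Lemma 9 contradicts BPC. ∎

### A.4 Proof of Theorem 4

Suppose that such an algorithm exists. Take $\gamma=\delta/2$, $\lambda=200$, an integer $h$ with $\delta h\ge3C+17$, and $n=\lfloor m^2/d^7\rfloor$. Write $\hat m=\lfloor m^{2-\delta}(kd)^C\rfloor$ and $\hat k=\lfloor k^{2-\delta}\rfloor$. For large $k$ we have $\hat m\le n/d$. By Lemma 1 and Markov's inequality, the normalized columns of $Z+\mu AS$ satisfy $\mathrm{opt}\le0.01$ with probability $1-o(1)$.

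Define $F$ as follows. Normalize the columns and run the algorithm. Clip each entry of $\hat A\hat Y$ to $[-1,1]$, round it toward zero to a multiple of $1/d$, and project each column onto the unit ball. Output the zero matrix instead if the algorithm violates its time or size bounds, or if the squared error with respect to the normalized input exceeds $n$.

Clipping and projecting do not increase the distance to a unit vector. Rounding moves each column by at most $1/\sqrt d$. The expected squared error per column is therefore $1-\Omega(1)$, and (6) gives (8).

For (9), we count the possible outputs of $F$. There are at most $\hat m^{n\hat k}$ ways to choose $\hat k$ positions in each column of $\hat Y$ that contain its support. Given these positions, the output is either zero or is determined by the signs of the polynomials
$$(\hat A\hat Y)_{li}-j/d,\qquad l\le d,\quad i\le n,\quad -d\le j\le d.$$
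These are $\ell=nd(2d+1)$ quadratic polynomials in $v=\hat md+n\hat k\le2n\hat k$ real variables.

By Warren's theorem, in the form given by Goldberg and Jerrum (1995), $\ell\ge v$ polynomials of degree at most two in $v$ variables have at most $(16e\ell/v)^v$ sign patterns in $\{-,0,+\}^\ell$. The logarithm of the number of outputs is thus $O(n\hat k\log k)=o(nd)$.

The sum in (9) is at most a maximum, over these outputs and over $2^n$ choices of signs, of centered Gaussians with variance at most $n$. Its expectation is $o(n\sqrt d)$. So $F$ is a filter, and Lemma 9 contradicts BPC. ∎

### A.5 Proofs of the Corollaries

**Proof of Corollary 1.** If $(c-1)h>1$, then $m^c$ examples are enough for Theorem 1 with accuracy $\epsilon/2$. This gives code length $\tilde O(k^2)$.

Next, apply Theorem 2 with accuracy $\epsilon/11$ and the constant $t=\lfloor(c-1)h\rfloor-1$. It uses $O(mk^t\log d)\le m^c$ examples and has code length $\tilde O(k^{1+h/t})$. As $h$ grows, $1+h/t$ tends to $c/(c-1)$. This proves (a).

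For (b), apply Theorem 3 with $\gamma=\delta/2$, $\lambda=4$ and $(2-c)h>14$. Then $m^c\le m^2/d^7$ and $k^{2-\delta}=o(d)$. The learner would have expected loss at most $0.7+o(1)$, which Theorem 3 excludes. ∎

**Proof of Corollary 2.** Like Bhaskara and Tai, we return the best normalized input vector. Let $u$ be optimal at level $\tau$, with value $V>0$. Put
$$y_i=\langle u,v_i\rangle\,\mathbf 1[\langle u,v_i\rangle^2\ge\tau],\qquad g=\sum_i\pi_iy_iv_i,\qquad b=\sum_i\pi_i|y_i|.$$
Then $\langle g,u\rangle=\sum_i\pi_iy_i^2=V$ and $b\le V/\sqrt\tau$. Let
$$\Gamma=\max_l\sum_i\pi_i\langle v_l,v_i\rangle^2\,\mathbf 1[|\langle v_l,v_i\rangle|\ge\tau/2].$$
Expand $\|g\|^2$ as a sum over pairs $(l,i)$ and separate the inner products of absolute value below $\tau/2$. Applying Cauchy–Schwarz over $i$ to the remaining terms gives
$$V^2\le\|g\|^2\le\frac\tau2\,b^2+b\sqrt{V\Gamma}\le\frac{V^2}2+V\sqrt{V\Gamma/\tau}.$$
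So $\Gamma\ge\tau V/4$. Normalizing the maximizing $v_l$ can only increase the absolute inner products, so its value at level $\tau^2/4$ is at least $\tau V/4$.

For the lower bound we use the main reduction of Bhaskara and Tai (2019). It states that an efficient $(\alpha,\beta)$-approximation at level $\tau=\Theta(\epsilon^2/(k\Lambda))$ yields an efficient factorization with error at most $\mathrm{opt}+\epsilon$, using $O(m\Lambda/(\beta\epsilon))$ atoms and sparsity $O(k\Lambda/(\alpha\epsilon^2))$. Take $\epsilon=1/2$, $\Lambda=1$, $\alpha=\tau^{1-\delta}$ and $\beta=\tau^C$. We obtain $O(mk^C)$ atoms and sparsity $O(k^{2-\delta})$, which contradicts Theorem 4 with $\delta/2$ in place of $\delta$. ∎
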